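# Rips Cycles in Three Dimensions Are as Hard as General Persistence, and No Harder

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the cost of exact 1-dimensional Rips persistent homology (PH¹) in $\mathbb R^3$ compares with that of general persistence. In the plane, the algorithm behind Topological Autoencoders++ computes PH¹ without matrix reduction, and its extension to $\mathbb R^3$ was left open. First, we show that the persistence pairs of any filtration with $m$ nonzero boundary entries, in all degrees, can be read from the PH¹ diagram of $O(m\log m)$ points in an arbitrarily thin slab of $\mathbb R^3$. Even the first Betti number at a given scale, or the list of critical edges, is as hard to compute as the rank of a sparse matrix. Second, we show that every $n$-point doubling metric has a filtration of size $O(n\log n)$ with exactly the same PH⁰ and PH¹ as its Rips filtration, and that this size is optimal. For points of $\mathbb R^3$ with $O(\log n)$-bit coordinates, we construct it in time $O(n^{1.99})$. Hence, for every $\alpha\ge1.99$, Rips PH¹ in $\mathbb R^3$ is computable in time $\tilde O(n^\alpha)$ if and only if general persistence is computable in time $\tilde O(m^\alpha)$.

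## I. Introduction

Topology-aware dimensionality reduction moves a low-dimensional point cloud until its Rips persistent homology resembles that of the data [1], [2]. This homology is recomputed at every iteration, so its cost decides which target dimensions are usable.

Clémot, Digne and Tierny [1] removed this bottleneck for cycles in the plane. They find births on the relative neighborhood graph, find deaths on minmax length triangulations, and match the two by planar duality. No matrix is reduced, and the measured running times are close to linear. They name $\mathbb R^3$ as a next target and observe that their duality argument does not apply there. They also identify the exact computation on the input data as the limit on the size of their datasets.

This raises two questions. Is linear algebra really needed in $\mathbb R^3$, or is a geometric idea missing? If it is needed, how large must the matrix be? We answer both, up to logarithmic factors: $n$ points in $\mathbb R^3$ are equivalent to an *arbitrary* matrix with $n$ nonzero entries. Our contributions are the following.

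1. *An encoding of every matrix in $\mathbb R^3$.* A 0/1 matrix with $m$ ones is turned into $O(m\log m)$ points in near-linear time.
   - Its persistence pairing appears in the PH¹ diagram of points lying arbitrarily close to 18 fixed points of the plane (Theorem 1).
   - After adding $O(m)$ points, its rank is a difference of two Betti numbers, and also a count of critical edges (Theorem 2). Critical edges are the input to the loss of [1].
2. *An exact sparse model of PH¹.* Every doubling metric has a model of size $O(n\log n)$, which is optimal (Theorem 3). Previous size bounds were quadratic for exact models, and linear only for approximate ones.
3. *A fast construction of this model.* It takes time $O(n^{1.99})$ in $\mathbb R^3$ and $O(n^{2.69})$ in any doubling metric (Theorem 4).
4. *An equivalence* between Rips PH¹ in $\mathbb R^3$ and general persistence (Theorem 5).

## II. Related work

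Earlier work falls into two groups: small filtrations (Sec. II-A) and hardness results (Sec. II-B).

### A. Small filtrations

A filtration with $m$ simplices can be reduced in time $O(m^\omega)$, where $\omega<2.38$ is an exponent of matrix multiplication [3]. The Rips filtration has $\Theta(n^3)$ triangles. Koyama et al. [4], [5] keep only $O(n^2)$ of them in bounded doubling dimension, without changing PH¹. Together these results give $O(n^{2\omega})$, the best worst-case bound for exact PH¹ in $\mathbb R^3$ that we could extract from the literature. Sheehy [6] obtains linear size in all degrees, at the price of a factor $1+\varepsilon$ in the diagram.

Our model uses a hierarchy of nets, as in [6]. The fact that cycles between two cliques are governed by the components of a bipartite graph appears in Goff's bounds on Betti numbers [7]. Our counting argument is of the kind used for semi-separated pair decompositions [8].

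### B. Hardness results

Edelsbrunner and Parsa [9] proved that the Betti numbers of 2-complexes are as hard to compute as the rank of a sparse matrix. For that problem, Wiedemann's method [10] takes about quadratic time over finite fields, and we know of no polynomial improvement. Their complexes do not embed in $\mathbb R^3$ in general. For subcomplexes of a triangulation of $\mathbb R^3$, duality in fact gives all Betti numbers in near-linear time [11].

Kolbe and Mayr [12] transfer the reduction of [9] to approximate Rips barcodes by sampling the complex in suitable metric spaces. Giunti and Wright [13] give clouds in $\mathbb R^4$ on which the standard reduction algorithm is slow. Our reduction concerns all algorithms and stays in $\mathbb R^3$. It does not sample a complex, and so avoids the small separators that low-dimensional samples have [14].

Two classical ideas enter our encoding: the sorting of cyclic words of Gessel and Reutenauer [15], and the picture of periodic orbits on the Lorenz template of Birman and Williams [16].

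## III. Background

### A. Rips persistence

For a finite metric space $X$, the Rips complex $R_r$ consists of the subsets of diameter at most $r$. The PH¹ diagram lists the bars $[b,d)$, $b<d$, of $r\mapsto H_1(R_r)$ over a field. An edge is *critical* if it creates or kills such a bar.

Let $W\subseteq R_r$ contain all vertices. The group $H_1(R_r,W)$ is generated by the oriented edges of $R_r$, modulo the edges of $W$ and the boundaries of triangles. It fits in the exact sequence
$$H_1(W)\to H_1(R_r)\to H_1(R_r,W)\to H_0(W)\to H_0(R_r)\to0. \tag{1}$$
Over a field, its dual is the space $Z^1(R_r,W)$ of 1-cocycles that vanish on $W$.

A metric is *doubling* if every ball is covered by a bounded number of balls of half the radius. Hidden constants may depend on this number.

### B. Pivots

For a matrix $M$, let $\rho(i,j)$ be the rank of the submatrix with rows $\le i$ and columns $>j$. We call $(i,j)$ a *pivot* if
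$$\rho(i,j-1)-\rho(i,j)-\rho(i-1,j-1)+\rho(i-1,j)=1. \tag{2}$$
By the pairing lemma [17], the persistence pairs of a filtration are the pivots of its boundary matrix, with rows and columns listed in reverse order.

It suffices to treat 0/1 matrices. Indeed, replace an entry $-1$ at $(i,j)$ by $0$, add a new first row $i^*$ and a new last column $j^*$, and put ones at $(i,j^*)$, $(i^*,j)$ and $(i^*,j^*)$. Eliminating with the entry $(i^*,j^*)$ shows that every $\rho$ at the old indices grows by one, over every field. Zero rows and columns can be deleted.

### C. Algorithmic tools

Algorithms may be randomized. An *integer cloud* of $n$ points has integer coordinates of $O(\log n)$ bits, and geometric predicates of constant degree take unit time. The notation $\tilde O$ hides logarithmic factors, and $O^*$ hides a factor $n^\varepsilon$ for arbitrarily small $\varepsilon>0$. We use three known results.

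- **Nearest neighbors** [18]. For sets of $\mu$ and $\mu'$ points in $\mathbb R^3$, the nearest neighbor of every point in the other set is found in total time $O^*((\mu\mu')^{2/3}+\mu+\mu')$.
- **Cuttings** [19], [20]. Consider hyperplanes in $\mathbb R^D$ with $D=4$, or spheres with $D=3$. For constant $q$, one can divide $\mathbb R^D$ in linear time into $O(q^{D+\varepsilon})$ cells of constant complexity, each crossed by at most a fraction $1/q$ of the surfaces. By weighting, this can be done for two families at once.
- **Min-max products** [21]. For $\mu\times\mu$ matrices $U,V$, all values $\min_k\max(U_{ik},V_{kj})$ are computed in time $O(\mu^{(3+\omega)/2})$.

## IV. Encoding a matrix in $\mathbb R^3$

Let $M$ be an $I\times J$ matrix of zeros and ones, with $m\ge2$ ones and no zero row or column. Coefficients lie in an arbitrary field, on which the construction does not depend.

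The idea is as follows. We stack many copies of one planar figure very close together, so that thin tunnels run between consecutive copies. A tunnel leaves the center of the figure, goes around to the left or to the right, changes height, and returns. Each column of $M$ becomes one closed tunnel, and each row becomes a loop around some of the tunnels at the center. The matrix of linking numbers is $M$.

### A. From the matrix to a permutation

**Lemma 1.** *In time $\tilde O(m)$ one can compute $N=O(m\log m)$, a permutation $\pi$ of $\{1,\dots,N\}$, a partition $S\sqcup S'$ of this set, a map $\mathrm{col}$ from it onto $\{1,\dots,J\}$, and integers $0=\ell_0<\dots<\ell_I=m$, such that:*

1. *the cycles of $\pi$ are the fibers of $\mathrm{col}$;*
2. *$\pi$ is increasing on $S$ and on $S'$;*
3. *$\{1,\dots,m\}\subseteq S$, and $M_{ij}$ is the number of $\kappa\in(\ell_{i-1},\ell_i]$ with $\mathrm{col}(\kappa)=j$.*

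*Proof.* For each entry $M_{ij}=1$, form a block consisting of $001$ and then the binary digits of $i$ and of $j$, in fixed width, each digit followed by a $1$. All blocks have the same length $\Lambda=O(\log m)$. Concatenate the blocks of column $j$ into a cyclic word. The pattern $00$ occurs only at the start of a block.

Each of the $N=m\Lambda$ positions starts an infinite periodic word. Its first $2\Lambda$ letters contain a whole block, and therefore identify the position. Number the positions in the lexicographic order of these words, by sorting keys of $2\Lambda$ bits.

Let $\pi$ send a position to the next one in its cyclic word, and let $\mathrm{col}$ give its column. Let $S$ and $S'$ be the positions of the letters $0$ and $1$. Deleting a common first letter preserves the order, which gives (2). The block starts come first and are sorted by row. This gives (3), with $\ell_i$ the number of ones in rows $\le i$. ∎

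### B. The planar figure

Write $e(\theta)=(\cos\theta,\sin\theta)$ and $a=(-\frac12,0)$. Let $apo$ be the triangle of small diameter $\zeta$ whose sides $ap$, $po$, $oa$ have outward normals $e(80^\circ)$, $e(130^\circ)$, $e(280^\circ)$. Let $q_1,q_2,q_5$ be the points at distance $1$ from both ends of these respective sides, on their outer side. Put
$$q_0=a+e(60^\circ),\quad q_3=o+e(180^\circ),\quad q_4=o+e(230^\circ),\quad q_6=a+e(300^\circ).$$
A prime denotes reflection in the second coordinate axis, so $q_0'=q_0$ and $q_6'=q_6$.

We call these 18 points *sites*. They form three *walls*: $\{a,p,o\}$, $\{a',p',o'\}$, and the outer wall of all $q_i$ and $q_i'$. A *gate* is a pair of sites at distance exactly $1$.

**Lemma 2.** *For small enough $\zeta$:*

1. *sites in different walls are at distance at least $1$;*
2. *the gates are $aa'$, the following ten pairs, and their reflections:*
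$$aq_0,\ aq_1,\ pq_1,\ pq_2,\ oq_2,\ oq_3,\ oq_4,\ oq_5,\ aq_5,\ aq_6; \tag{3}$$
3. *two distinct gates share a site and have their other ends at distance less than $1$ exactly when they are consecutive in (3) or in its reflection.*

*Proof.* As $\zeta\to0$, $q_i$ tends to $a+e(\theta_i)$, where
$$(\theta_0,\dots,\theta_6)=(60^\circ,80^\circ,130^\circ,180^\circ,230^\circ,280^\circ,300^\circ).$$
Let $s,t\in\{a,p,o\}$, with $sq_i$ listed in (3) and $tq_i$ not listed. By the choice of normals, $(t-s)\cdot e(\theta_i)$ is a negative constant times $\zeta$. Hence, for small $\zeta$,
$$|q_i-t|^2=1-2(q_i-s)\cdot(t-s)+|t-s|^2>1.$$
For $1\le i\le5$, the distance from $q_i$ to the reflected triangle tends to $2\sin(\theta_i/2)\ge2\sin40^\circ>1$. The sites $p$ and $o$ have abscissa below $-\frac12$, so $aa'$ is the unique closest pair between the two triangles.

It remains to examine the outer wall. In the limit, the angle $q_iaq_j$ is at most $50^\circ$ for consecutive indices and at least $70^\circ$ otherwise. So $|q_iq_j|<1$ in the first case and $|q_iq_j|>1$ in the second. For $1\le i,j\le5$, the abscissae of $q_i$ and $q_j'$ differ in the limit by $1-\cos\theta_i-\cos\theta_j$. This exceeds $1.4$ unless $i,j\in\{1,5\}$. In that case the limit distance is $1-2\cos80^\circ<1$ if $i=j$, and exceeds $1.9$ otherwise. All three statements follow. ∎

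Fix such a $\zeta$. The only triangles of gates are $aa'q_0$ and $aa'q_6$. We call $pq_1$ and $p'q_1'$ the *shifting* gates, and all other gates *rigid*.

### C. The point cloud

Set $z_0=0$ and $z_\kappa=z_{\kappa-1}+2\,\mathrm{col}(\kappa)$. We regard $\kappa\in\{1,\dots,N\}$ as the *gap* between *levels* $\kappa-1$ and $\kappa$. The cloud $X$ has one point
$$s[k]=(s+\eta^2w_{s,k},\ \eta z_k)\in\mathbb R^3$$
for each site $s$ and each level $0\le k\le N$. The small number $\eta$ and the offsets $w_{s,k}\in\mathbb R^2$ are chosen below.

The *time* of a pair of points at distance $r$ is $(r^2-1)/\eta^2$. For a gate $st$, the time of $s[k]t[l]$ equals
$$(z_k-z_l)^2+2w_{s,k}\cdot(s-t)+2w_{t,l}\cdot(t-s) \tag{4}$$
plus the error $\eta^2|w_{s,k}-w_{t,l}|^2$. All offsets are zero, with two exceptions.

*a) Rows.* For $0\le i\le I$, put $w_{a,\ell_i}=\frac12\bigl(1-\frac{i}{4I}\bigr)(a'-a)$. In (4), this contributes $-1+\frac i{4I}$ in the gate $aa'$, and a number in $[-\frac12,0]$ in the other gates at $a$.

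*b) Shifting gates.* By Lemma 1(2), there is a monotone lattice path $\Gamma$ from $(0,0)$ to $(N,N)$ that takes the diagonal step ending at $(\kappa,\pi\kappa)$ for every $\kappa\in S$, and otherwise takes unit horizontal and vertical steps. Draw it in the square $[0,z_N]^2$, placing $(k,l)$ at $(z_k,z_l)$. The diagonal step of $\kappa$ then bisects a square of side $2\,\mathrm{col}(\kappa)$.

Let $\Phi_k$ be the area below $\Gamma$ with abscissa at most $z_k$. Let $\Psi_l$ be the area above $\Gamma$ with ordinate at most $z_l$. Define the offsets at $p$ and $q_1$ by
$$2w_{p,k}\cdot(p-q_1)=2\Phi_k-z_k^2,\qquad w_{p,k}\cdot(p-q_2)=0,$$
$$2w_{q_1,l}\cdot(q_1-p)=2\Psi_l-z_l^2,\qquad w_{q_1,l}\cdot(q_1-a)=0.$$
Each of $p$ and $q_1$ has just two gates, in independent directions. So these offsets exist, and they contribute nothing to (4) in rigid gates. For the pair $p[k]q_1[l]$, (4) becomes
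$$2(\Phi_k+\Psi_l-z_kz_l). \tag{5}$$
We say that $\kappa\in S$ *separates* $(k,l)$ if exactly one of $\kappa\le k$ and $\pi\kappa\le l$ holds. The gate $p'q_1'$ is treated in the same way, with $S'$ in place of $S$.

All heights and offsets are bounded by a polynomial in $m$. Take $\eta=m^{-c}$ for a large integer constant $c$, and round coordinates to multiples of $\eta^3$. The time of every pair over a gate is then within $\frac1{16I}$ of (4). After scaling, $X$ is an integer cloud of $18(N+1)$ points, computed in time $\tilde O(m)$.

Write $R(\tau)$ for the Rips complex at time $\tau$. We examine it at the times
$$\sigma_i=-1+\tfrac{2i+1}{8I}\quad(0\le i\le I),\qquad \tau_j=4j^2+1\quad(0\le j\le J).$$
Let $W$ be the complex of all sets of points whose sites are pairwise at distance less than $1$. For large $c$ and all times in $[\sigma_0,\tau_J]$, the Rips complex contains $W$, and its other edges lie over gates. At time $\tau_j$, we call a gap $\kappa$ *closed* if $\mathrm{col}(\kappa)\le j$.

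**Lemma 3.**

1. *$R(\sigma_i)$ is $W$ together with the edges $a[\ell_{i'}]a'[\ell_{i'}]$ for $0\le i'\le i$.*
2. *In $R(\tau_j)$, a rigid gate joins levels $k$ and $l$ if and only if $|z_k-z_l|\le2j$.*
3. *In $R(\tau_j)$, the edge $p[k]q_1[l]$ is present for every $(k,l)\in\Gamma$. Whenever such an edge is present, every gap separating $(k,l)$ is closed. The same holds for $p'q_1'$.*
4. *No pair of points has its time in $[1,2]$.*

*Proof.* As in the proof of Young's inequality, $\Phi_k+\Psi_l-z_kz_l$ is the total area of two regions. One lies below $\Gamma$, with abscissa $\le z_k$ and ordinate $>z_l$. The other lies above $\Gamma$, with abscissa $>z_k$ and ordinate $\le z_l$. They consist of rectangles and half-squares with even sides. So (5) is a nonnegative multiple of $4$, and it vanishes on $\Gamma$. If $\kappa$ separates $(k,l)$, one region contains half of the square of $\kappa$, so (5) is at least $4\,\mathrm{col}(\kappa)^2$. This proves statement 3.

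In a rigid gate, (4) lies between $(z_k-z_l)^2-1$ and $(z_k-z_l)^2$, and $z_k-z_l$ is even. This proves statement 2 and, with the previous paragraph, statement 4.

Finally, (4) equals $-1+\frac i{4I}$ on $a[\ell_i]a'[\ell_i]$ and is at least $-\frac12$ on all other pairs over gates, while $\sigma_I\le-\frac58$. The edges in statement 1 are disjoint and join different walls, so they lie in no triangle of $R(\sigma_i)$. ∎

### D. Cocycles

Orient the edges over $aa'$ from $a$ to $a'$, and those over other gates towards the outer wall. Let $\varphi\in Z^1(R(\tau_j),W)$. The *potential* of $\varphi$ on a rigid gate $st$ is the function $k\mapsto\varphi(s[k]t[k])$. Let $h$ be the potential on $aa'$, and put $u_\kappa=h(\kappa)-h(\kappa-1)$.

**Lemma 4.** *The vectors $u$ obtained in this way are exactly those that are $\pi$-invariant and vanish on closed gaps. For $\kappa\in S$, the potential on $oq_3$ also has increment $u_\kappa$ across the gap $\kappa$.*

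*Proof.* Triangles within one wall lie in $W$. A triangle meeting exactly two walls has one edge in $W$. Its other two edges lie over the same gate or over consecutive gates, by Lemma 2, and the cocycle condition says that their values are equal. Conversely, any two edges with a common endpoint, over the same gate or over consecutive gates, span such a triangle.

It follows that an edge over a rigid gate carries the potential at the level of either endpoint. In particular, $u$ vanishes on closed gaps, by Lemma 3(2). It also follows that consecutive rigid gates have the same potential. Call it $g$ on $aq_0,aq_1$, and $f$ on the seven gates from $pq_2$ to $aq_6$. Define $g'$ and $f'$ by reflection.

An edge $p[k]q_1[l]$ carries both $f(k)$ and $g(l)$, so $f(k)=g(l)$ along $\Gamma$. Write $\Delta$ for the increment across a gap. The three kinds of steps of $\Gamma$ give
$$\Delta f=0\text{ off }S,\qquad\Delta g=0\text{ off }\pi S,\qquad\Delta g(\pi\kappa)=\Delta f(\kappa)\ \text{ for }\kappa\in S.$$
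The same holds for $f',g',S'$. The triangles meeting three walls lie over $aa'q_6$ and $aa'q_0$, and give
$$h=f-f'=g-g'. \tag{6}$$
For $\kappa\in S$ we obtain $u_\kappa=\Delta f(\kappa)=\Delta g(\pi\kappa)=u_{\pi\kappa}$. For $\kappa\in S'$ we obtain $u_\kappa=-\Delta f'(\kappa)=-\Delta g'(\pi\kappa)=u_{\pi\kappa}$.

Conversely, let $u$ be $\pi$-invariant and zero on closed gaps. Put
$$h(k)=\sum_{\kappa\le k}u_\kappa,\qquad f(k)=\sum_{\kappa\in S,\ \kappa\le k}u_\kappa,\qquad g(l)=\sum_{\kappa\in S,\ \pi\kappa\le l}u_\kappa,$$
and define $f',g'$ likewise from $S'$ and $-u$. Then (6) holds, and all five functions are constant across closed gaps.

Give each edge over a gate the value of the corresponding function at either endpoint. In a rigid gate this is well defined because only closed gaps lie between the two levels. In a shifting gate it is well defined because $f(k)-g(l)$ is a signed sum of $u_\kappa$ over separating gaps, which are closed. The conditions for triangles meeting two walls now hold by construction. In a triangle meeting three walls, only closed gaps lie between the levels, so the condition is (6). ∎

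### E. The diagram and the critical edges

**Theorem 1.** *Over every field, the number of PH¹ bars of $X$ that are born at a time in $(\sigma_0,\sigma_i]$ and alive at time $\tau_j$ is $\rho(i,j)$. Consequently, $(i,j)$ is a pivot of $M$ if and only if some bar is born in $(\sigma_{i-1},\sigma_i]$ and dies in $(\tau_{j-1},\tau_j]$.*

*Proof.* Let $\gamma_i$ be the 4-cycle $a[\ell_{i-1}],a[\ell_i],a'[\ell_i],a'[\ell_{i-1}]$. The edge $a[0]a'[0]$ joins two components of $W$. So Lemma 3(1) gives
$$H_1(R(\sigma_i))=H_1(W)\oplus\langle\gamma_1,\dots,\gamma_i\rangle.$$
The number of bars in question is therefore the dimension of the span of $\gamma_1,\dots,\gamma_i$ in $H_1(R(\tau_j))$, modulo the image of $H_1(W)$. By (1), this is the rank of the pairing between these cycles and $Z^1(R(\tau_j),W)$.

By Lemmas 1 and 4, the possible increments are $u_\kappa=v_{\mathrm{col}(\kappa)}$, where $v$ is any vector supported on the columns $>j$. For such a cocycle,
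$$\varphi(\gamma_i)=h(\ell_i)-h(\ell_{i-1})=(Mv)_i. \tag{7}$$
The rank is thus $\rho(i,j)$. The last claim follows from (2) by inclusion–exclusion. ∎

The loss of [1] uses only the critical edges, and not how they are paired. We now show that this information is hard to obtain as well.

**Theorem 2.** *One can add $I+2$ points to $X$, in time $\tilde O(m)$, so that the Rips complexes $R^+$ of the resulting integer cloud satisfy, over every field,*
$$\operatorname{rank}M=\beta_1(R^+(1))-\beta_1(R^+(2)).$$
*This is also the number of its critical edges with time in $(1,2]$.*

*Proof.* Let $y=(o+\delta e(205^\circ),H)$, where $\delta>0$ is a small constant and $\delta^2+H^2=2\delta\cos10^\circ$. We choose $\delta$ after $\zeta$ and before $\eta$. The squared distance from $y$ to $(o+e(\theta),0)$ is
$$1+2\delta\bigl(\cos10^\circ-\cos(\theta-205^\circ)\bigr). \tag{8}$$
This exceeds $1$ at $q_2,\dots,q_5$. So, for small $\delta$, the point $y$ is at distance less than $1$ from $a,p,o$, and more than $1$ from every other site.

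Expression (8) equals $1$ at $\theta=195^\circ$, with nonzero derivative. For $0\le i\le I$, we can therefore solve for a point
$$x_i=(o+e(\vartheta_i),\ \eta z_{\ell_i})$$
such that $yx_i$ has time $1+\frac{i+1}{I+2}$, where $\vartheta_i\to195^\circ$ as $\eta\to0$. Round the new points as before.

The computations of Lemma 2 show that $o+e(195^\circ)$ is at distance less than $1$ from $q_3,q_4$, and more than $1$ from every other site except $o$. The time of $x_i\,o[k]$ is $(z_{\ell_i}-z_k)^2$, up to rounding. Hence, at time $1$, the neighbors of $x_i$ are $o[\ell_i]$, the other points $x_{i'}$, and all points over $q_3$ and $q_4$. Its link is a cone with apex $q_3[\ell_i]$. The link of $y$ is a simplex. Removing these vertices one by one shows that $R(1)\subseteq R^+(1)$ is a homotopy equivalence.

Between times $1$ and $2$, only the edges $yx_0,\dots,yx_I$ enter, in this order. When $yx_i$ enters, the common neighbors of its endpoints are the vertex $o[\ell_i]$ and the simplex $\{x_0,\dots,x_{i-1}\}$, with no edge between the two. For $i=0$, the homotopy type does not change. For $i\ge1$, the effect is to attach a 2-cell along $y,o[\ell_i],x_i,x_{i-1}$. Using the triangles $y\,o[\ell_{i-1}]\,x_{i-1}$ and $y\,o[\ell_{i-1}]\,o[\ell_i]$, and then the cones above, this cycle is homologous to
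$$\tilde\gamma_i=o[\ell_{i-1}],\ o[\ell_i],\ q_3[\ell_i],\ q_3[\ell_{i-1}].$$
Both numbers in the statement thus equal the dimension of the span of the $\tilde\gamma_i$ in $H_1(R(1))$.

The map $s[k]\mapsto s[0]$ is simplicial on $R(1)$, since every gate has its edge at level $0$. It sends each $\tilde\gamma_i$ to zero, and on $W$ it is contiguous to the identity. So the span meets the image of $H_1(W)$ only in $0$, and its dimension is the rank of the pairing with $Z^1(R(1),W)$. Here $1=\tau_0$, so no gap is closed. Since $\{1,\dots,m\}\subseteq S$, Lemma 4 gives $\varphi(\tilde\gamma_i)=(Mv)_i$, as in (7), with $v$ arbitrary. The dimension is $\operatorname{rank}M$. ∎

Theorem 2 is consistent with [11] because this Rips complex is not embedded. The triangles at $y$ cut across the tunnels above them, but as abstract simplices they do not block those tunnels.

## V. An exact sparse model

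We now turn to the converse reduction. In this section, $X$ is any doubling metric on $n$ points, $|xy|$ denotes distance, and coefficients are integers.

### A. Clusters

Choose nested nets $Y_i\subseteq Y_{i-1}$, $i\in\mathbb Z$, with $Y_i=X$ for small $i$. The points of $Y_i$ are more than $2^{i-4}$ apart, and each point of $Y_{i-1}\setminus Y_i$ has a *parent* in $Y_i$ within distance $2^{i-4}$. A *cluster* $A$ of scale $i$ consists of a point $\hat A\in Y_i$, its center, and all points whose chain of parents first meets $Y_i$ there. Its points are within $2^{i-3}$ of $\hat A$.

Two distinct clusters of scale $i$ are *neighbors* if their centers are within $3\cdot2^i$. Every edge shorter than $2^{i+1}$ lies in one cluster or joins two neighbors. By packing, a cluster has $O(1)$ neighbors.

Neighbors $A,B$ are *close* if their centers are within $\frac34 2^i$. All distances between $A$ and $B$ are then at most $2^i$, and we give the pair *weight* $1$. Otherwise they are *separated*. All these distances then exceed $2^{i-1}$, and the pair has weight $\min(|A|,|B|)$.

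**Lemma 5.** *The total weight over all scales is $O(n\log n)$.*

*Proof.* Consider neighbors $A,B$ of scale $i$. Let $A_0,B_0$ be $A,B$ if they are separated, and $\{\hat A\},\{\hat B\}$ if they are close. All distances between $A_0$ and $B_0$ lie in $(2^{i-4},\frac{13}4 2^i]$.

Let $n_i(x)$ be the number of points within distance $2^i$ of $x$. Choose $x\in A_0\cup B_0$ maximizing $n_{i-5}$, say $x\in A_0$. For $b\in B_0$, the balls of radius $2^{i-5}$ around $b$ and $x$ are disjoint, and both lie within $2^{i+2}$ of $b$. Hence
$$n_{i+2}(b)\ge2\,n_{i-5}(b).$$
Charge one unit to each $b\in B_0$, which covers the weight. A given point satisfies this inequality at no more than $7\log_2n$ scales, and it is charged $O(1)$ times per scale. ∎

### B. Formulation

Fix $i$ and $r\in[2^i,2^{i+1})$. Let $W_i\subseteq R_r$ be the disjoint union of the full simplices on the clusters, and put $E_r=H_1(R_r,W_i)$. Order the clusters by size, breaking ties arbitrarily, and write $\prec$ for this order. Orient edges from the smaller cluster to the larger.

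Consider an edge $ab$ shorter than $2^{i+1}$, with $a\in A\prec B\ni b$. Its *label* $\lambda(a,B)$ is another edge between these clusters, defined as follows.

- If $A,B$ are separated, it is a fixed shortest edge from $a$ to $B$.
- If $A,B$ are close, it is one fixed edge, the same for all $a$.

A label $e$ enters at radius $\max(|e|,2^i)$. For mutual neighbors $A\prec B\prec C$, we also introduce a symbol $\chi(a)$, called a *corner*, for each distinct pair $(\lambda(a,B),\lambda(a,C))$. It enters as soon as both labels have entered.

**Lemma 6.** *The group $E_r$ is presented by the labels and corners that have entered at radius $r$, with the following relations, where $A\prec B\prec C$:*

- *(R0) $\chi(a)=\lambda(a,C)-\lambda(a,B)$, for every corner;*
- *(R1) $\lambda(a_1,B)=\lambda(a_2,B)$, for every triangle $a_1a_2b$ of $R_r$ with $a_1,a_2\in A$ and $b\in B$;*
- *(R2) $\chi(a)=\lambda(b,C)$, for every triangle $abc$ of $R_r$ in $A\times B\times C$.*

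*Proof.* Send each edge between clusters to its label, and each edge of $W_i$ to zero. A triangle meeting two clusters gives a trivial relation or (R1). A triangle meeting three clusters gives (R2), in view of (R0). This defines a homomorphism from $E_r$ to the presented group.

In $E_r$, each edge equals its label. Indeed, two edges between the same clusters with a common endpoint span a triangle whose third side is in $W_i$. One such triangle suffices for separated clusters, and two suffice for close ones. So all the relations hold in $E_r$ when corners are defined by (R0), and this gives the inverse map. ∎

The point of the corners is that (R1) and (R2) only identify two generators. Give each such relation the radius $\max(2^i,\text{diameter of its triangle})$. Call a list of them *sufficient* if, for every $r\in[2^i,2^{i+1})$, its members of radius at most $r$, together with (R0), imply all the others of radius at most $r$. A sufficient list is a weighted graph on the generators, and any minimum spanning forest of this graph is still sufficient.

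The *model* $L$ is the filtered cell complex with vertex set $X$ and the following cells for each scale $i$:

1. an edge from each point of $Y_{i-1}\setminus Y_i$ to its parent, entering at $2^i$;
2. an edge from $\hat A$ to $\hat B$ for each label $\lambda(a,B)$, and an edge from $\hat B$ to $\hat C$ for each corner, entering as above;
3. a triangle for each relation (R0), entering with its corner, and a bigon for each relation of a sufficient forest, entering at its radius;
4. for each label $e$, a 2-cell entering at $2^{i+1}$. It equates $e$ with the suitably oriented label of $e$ at scale $i+1$, or with zero if $e$ lies in one cluster of that scale. Its boundary is closed up by at most two parent edges.

Every 2-cell has at most four sides. A subdivision therefore gives a simplicial filtration of proportional size.

### C. Relation to the Rips filtration

**Theorem 3.** *The model $L$ has $O(n\log n)$ cells. There is a filtered chain map from $L$ to the Rips filtration that induces isomorphisms on $H_0$ and $H_1$ at every radius, for all coefficients. For some metrics of bounded doubling constant, every filtration with the same PH¹ has $\Omega(n\log n)$ cells.*

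*Proof.* *Size.* A pair of neighbors has at most as many labels as its weight. A triple $A\prec B\prec C$ has at most as many corners as the weights of $(A,B)$ and $(A,C)$ combined. Each pair lies in $O(1)$ triples, and a forest has fewer edges than vertices. Lemma 5 gives the bound.

*The map.* Send vertices and parent edges to themselves. Send a label $ab$ to the path $\hat A,a,b,\hat B$, and send a corner to the difference prescribed by (R0). The boundary of a 2-cell entering at $r$ is sent to a cycle of $R_r$ that vanishes in $E_r$. Since $H_1(W_i)=0$, sequence (1) shows that $H_1(R_r)\to E_r$ is injective. So this cycle bounds in $R_r$, and we send the cell to a chain filling it.

*Isomorphism.* Let $r\in[2^i,2^{i+1})$, and let $F_i\subseteq L_r$ be the forest of parent edges. Its components are the clusters, so $F_i\to W_i$ is an isomorphism on homology. In $H_1(L_r,F_i)$, the cells (R0) and the cells of type 4 express all generators of earlier scales through those of scale $i$. Hence the group presented in Lemma 6 maps onto $H_1(L_r,F_i)$. Its composite with $H_1(L_r,F_i)\to E_r$ is the isomorphism of that lemma, so both maps are isomorphisms.

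Comparing the sequences (1) for $(L_r,F_i)$ and $(R_r,W_i)$ gives the isomorphisms on $H_1$ and $H_0$. Other coefficients follow from the universal coefficient theorem.

*Optimality.* Take $X=\prod_{j=1}^k\{0,3^{-j}\}\subset\mathbb R^k$, with $n=2^k$. Points that first differ in coordinate $j$ are at distance between $3^{-j}$ and $1.1\cdot3^{-j}$, so the doubling constant is bounded. Exactly $n/2$ edges have length $3^{-j}$, and they lie in no triangle at that radius. Of these $kn/2$ edges, at most $n-1$ merge components. Each of the others creates a bar, and every bar requires its own edge in any filtration. ∎

## VI. Fast construction of the model

**Theorem 4.** *The model can be constructed in time $O(n^{(3+\omega)/2}\log n)$ for a doubling metric with constant-time access to distances. For an integer cloud in $\mathbb R^3$, it can be constructed in time $O^*(n^{2-1/69})$, which is $O(n^{1.99})$.*

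Sec. VI-A proves the first statement, and Secs. VI-B and VI-C prove the second.

### A. Doubling metrics

A farthest-point ordering gives the nets in time $O(n^2)$. Two given points can be centers of neighbors at only $O(1)$ scales, so all neighbors are found in the same time. For a pair of weight $\mu$, listing its clusters and labels takes time $O(\mu n)$.

For separated $A\prec B$, the first radii of the relations (R1) come from the min-max product $\min_b\max(|a_1b|,|ba_2|)$. For a triple with $B,C$ separated, those of (R2) come from $|ab|$ and the product $\min_c\max(|ac|,|cb|)$. For close $A,B$, (R1) is trivial. For close $B,C$, (R2) holds as soon as the corner enters.

In each product, the two outer dimensions are at most the weight $\mu$ of the separated pair. Cutting the middle dimension into blocks of size $\mu$ gives the cost
$$O\bigl((n/\mu)\,\mu^{(3+\omega)/2}\bigr)=O\bigl(\mu\,n^{(1+\omega)/2}\bigr).$$
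This also covers the spanning forests. Summing with Lemma 5 proves the first statement.

### B. Geometric results in $\mathbb R^3$

**Lemma 7.** *Let $A,B,C\subset\mathbb R^3$ be subsets of an integer cloud, each of size at most $\nu$.*

1. *A triangle of least diameter in $A\times B\times C$ can be found in time $O^*(\nu^{17/9})$.*
2. *Such a triangle in $\{a\}\times B\times C$ can be found for all $a\in A$ in total time $O^*((|A||B||C|)^{2/3}+\nu^{7/4})$.*

*Proof.* There is a triangle of diameter at most $r_a$ through $a$ exactly when the closest pair of $B\times C$ inside the ball of center $a$ and radius $r_a$ has length at most $r_a$. We use binary search on the squared radii, which are integers. It thus suffices to find this closest pair for $|A|$ given balls. The radii are equal in statement 1 and arbitrary in statement 2.

Represent a ball by its center in the first case ($D=3$), and by $(a,|a|^2-r_a^2)$ in the second ($D=4$). The balls containing a given point of $B\cup C$ are then those on one side of a sphere or of a hyperplane, respectively.

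Apply cuttings recursively, with a large constant $q$. Further divide the balls in each cell so that each child receives at most a fraction $q^{-D}$ of them. A point of $B\cup C$ is *undecided* at a node if its surface has crossed all cells on the way to that node. Every other point lies in all balls of the node, and is then called *inside*, or lies in none of them.

At each node, store the closest pair of $B\times C$ among the inside points. For each undecided point, also store its nearest inside point in the other set. Passing to a child updates these data with $O(1)$ nearest-neighbor computations on the undecided points of the parent. The same computation answers the query at a leaf.

At depth $k$, put $Q=q^k=O(|A|^{1/D})$. There are $O^*(Q^D)$ nodes, with at most $|B|/Q$ and $|C|/Q$ undecided points each. Summing the nearest-neighbor bound over all nodes gives
$$O^*\Bigl(|A|^{1-\frac4{3D}}(|B||C|)^{2/3}+|A|^{1-\frac1D}(|B|+|C|)+|A|\Bigr).$$
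The values $D=3$ and $D=4$ give the two statements. ∎

**Lemma 8.** *With the same notation, a minimum spanning tree of the complete bipartite graph on $A\times B$ can be found:*

1. *in time $O^*(\nu^{4/3})$, for the weights $|ab|$;*
2. *within the time of Lemma 7(2), for the weights $\min_{c\in C}\operatorname{diam}(abc)$.*

*Proof.* Use Borůvka's algorithm. In each of its $O(\log\nu)$ rounds, number the current components in binary. For each bit position and bit value, take the vertices of $A$ with that value and the vertices of $B$ with the opposite value. Find the lightest edge from every vertex of either set to the other set, by nearest neighbors or by Lemma 7(2). Distinct components differ in some bit, so this finds a lightest edge leaving each component. ∎

### C. Algorithm description

An integer cloud has $O(\log n)$ relevant scales, and grids give the nets and neighbors in time $\tilde O(n)$. At each scale, a point belongs to $O(1)$ pairs and triples of neighbors. It therefore suffices to find a sufficient list for a pair or triple with $\nu$ points in time $O^*(\nu^{2-1/69})$. Triangles of diameter at least $2^{i+1}$ are discarded throughout.

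*a) Pairs.* Compute the labels by nearest neighbors, and compute the tree of Lemma 8(1). For each $b\in B$, list the relations (R1) between the shortest tree edge at $b$ and the other tree edges at $b$. At every radius, the tree has the same components as the bipartite graph of edges between $A$ and $B$. So this list implies (R1). It makes the labels of all edges in one component equal.

*b) Bags.* For a triple, a direct use of Lemma 8(2) would take quadratic time, so we split the triangles into two kinds. Let $K=\lceil\nu^{1/23}\rceil$. Order $A\cup B$ as the leaves of the merge tree of step (a). At every radius, each bipartite component is then an interval. Cut this order into $K$ intervals of size $O(\nu/K)$, called *bags*. Do the same for $A\cup C$ and $B\cup C$.

Two edges joining the same two distinct bags lie in the same component once both are present. Indeed, both components contain the last point of the earlier bag.

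*c) Triangles with a side inside a bag.* These are covered by $3K$ products $A_1\times B_1\times C_1$, in each of which two factors have size $O(\nu/K)$. For each product, list the relations (R2) of the tree of Lemma 8(2). For any triangle $abc$ of the product, the tree path from $a$ to $b$ has weights at most $\operatorname{diam}(abc)$, and it implies $\chi(a)=\lambda(b,C)$. The total cost is
$$O^*\bigl(K(\nu^3/K^2)^{2/3}+K\nu^{7/4}\bigr)=O^*(\nu^2K^{-1/3}).$$

*d) Remaining triangles.* Each point belongs to two bags. Divide each cluster into $O(K^2)$ groups of size $O(\nu/K^2)$, so that the points of a group share both bags. For every triple of groups, list the relation of one triangle of least diameter, found by Lemma 7(1). The cost is
$$O^*\bigl(K^6(\nu/K^2)^{17/9}\bigr)=O^*(K^{20/9}\nu^{17/9}).$$
Let $abc$ have no side inside a bag, and let $a_0b_0c_0$ be the listed triangle of its groups. At radius $\operatorname{diam}(abc)$ both triangles are present. By step (b), their corresponding sides lie in the same components, and so have equal labels by step (a). The relation of $abc$ therefore follows from that of $a_0b_0c_0$.

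*e) Forest.* The resulting list is sufficient, and we keep a minimum spanning forest of it.

For our choice of $K$, steps (c) and (d) both cost $O^*(\nu^{2-1/69})$. This completes the proof of Theorem 4. ∎

## VII. Results

### A. Equivalence with general persistence

**Theorem 5.** *Fix a finite coefficient field and $\alpha\ge1.99$.*

1. *The Rips PH¹ diagram of $n$-point integer clouds in $\mathbb R^3$ is computable in time $\tilde O(n^\alpha)$ if and only if the persistence pairs of all filtrations with $m$ nonzero boundary entries are computable in time $\tilde O(m^\alpha)$.*
2. *The first Betti number of their Rips complexes at a given radius is computable in time $\tilde O(n^\alpha)$ if and only if the rank of 0/1 matrices with $m$ ones is computable in time $\tilde O(m^\alpha)$.*

*Both "only if" statements hold for every $\alpha\ge1$. So does the implication from listing critical edges to computing rank.*

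*Proof.* The "only if" statements and the last sentence follow from Sec. III-B and Theorems 1 and 2, with $n=O(m\log m)$. Conversely, build the model by Theorem 4. By Theorem 3, its boundary matrix has $O(n\log n)$ nonzero entries and gives the exact diagram. Its first Betti number at a given radius is determined by the ranks of two submatrices. ∎

With [3], the exact PH¹ diagram is thus computable in time $\tilde O(n^\omega)$ for integer clouds in $\mathbb R^3$, and in time $O(n^{2.69})$ for every doubling metric. Both bounds replace $O(n^{2\omega})$. The second applies to high-dimensional input data of bounded doubling dimension.

In the other direction, an $O(n^{2-\varepsilon})$ algorithm for the critical edges of a three-dimensional layout would compute sparse rank in truly subquadratic time. A near-linear algorithm for its diagram would make all of persistent homology near-linear. For the diagram, this already holds for nearly planar clouds, since increasing $c$ makes $X$ as thin as desired relative to its diameter. Assuming distinct distances does not help, since the construction tolerates any perturbation of size $\eta^3$.

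### B. Limitations

Our hardness results are reductions, and give no unconditional lower bound. They concern exact computation in the worst case. The bars that encode the matrix are very short, so nothing follows about approximate diagrams or typical layouts.

On the algorithmic side, the exponent $1.99$ is not optimized, the constants depend on the doubling constant, and we have not implemented the construction. The model preserves only PH⁰ and PH¹.

## VIII. Conclusion

The difficulty in extending the planar algorithm of [1] belongs to the problem itself. An arbitrarily small third coordinate lets Rips cycles express any sparse matrix, with logarithmic overhead. Conversely, a sparse matrix of size $O(n\log n)$ always describes these cycles exactly, and in $\mathbb R^3$ it can be found in subquadratic time.

Three questions remain. Can the logarithmic factors be removed in fixed Euclidean dimension? Can the model be built in $\mathbb R^3$ in time $O^*(n^{4/3})$, as a minimum spanning tree can? Can it be maintained efficiently while the points move during an optimization?

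## References

[1] M. Clémot, J. Digne, J. Tierny, "Topological Autoencoders++: Fast and accurate cycle-aware dimensionality reduction," arXiv:2502.20215, 2025.

[2] M. Moor, M. Horn, B. Rieck, K. Borgwardt, "Topological autoencoders," *ICML*, 2020.

[3] N. Milosavljević, D. Morozov, P. Skraba, "Zigzag persistent homology in matrix multiplication time," *SoCG*, 2011.

[4] M. Koyama, F. Mémoli, V. Robins, K. Turner, "Computation of degree-1 persistent homology on larger point-clouds using the Reduced Vietoris-Rips filtration," arXiv:2307.16333.

[5] M. Koyama, V. Robins, K. Turner, "The distilled Vietoris-Rips filtration for persistent homology and a new memory-efficient algorithm," arXiv:2412.07805, 2024.

[6] D. Sheehy, "Linear-size approximations to the Vietoris–Rips filtration," *Discrete Comput. Geom.* 49, 2013.

[7] M. Goff, "Extremal Betti numbers of Vietoris–Rips complexes," *Discrete Comput. Geom.* 46, 2011.

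[8] M. Abam, S. Har-Peled, "New constructions of SSPDs and their applications," *Comput. Geom.* 45, 2012.

[9] H. Edelsbrunner, S. Parsa, "On the computational complexity of Betti numbers: Reductions from matrix rank," *SODA*, 2014.

[10] D. Wiedemann, "Solving sparse linear equations over finite fields," *IEEE Trans. Inf. Theory* 32, 1986.

[11] C. Delfinado, H. Edelsbrunner, "An incremental algorithm for Betti numbers of simplicial complexes on the 3-sphere," *Comput. Aided Geom. Design* 12, 1995.

[12] B. Kolbe, T. Mayr, "Persistence meets resistance: Doubling down on hardness," arXiv:2608.27269, 2026.

[13] B. Giunti, E. Wright, "Realizing the worst-case complexity for barcode reduction of Vietoris–Rips filtrations," arXiv:2612.02255, 2026.

[14] M. Kerber, D. Sheehy, P. Skraba, "Persistent homology and nested dissection," *SODA*, 2016.

[15] I. Gessel, C. Reutenauer, "Counting permutations with given cycle structure and descent set," *J. Combin. Theory A* 64, 1993.

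[16] J. Birman, R. Williams, "Knotted periodic orbits in dynamical systems I: Lorenz's equations," *Topology* 22, 1983.

[17] D. Cohen-Steiner, H. Edelsbrunner, D. Morozov, "Vines and vineyards by updating persistence in linear time," *SoCG*, 2006.

[18] P. Agarwal, J. Matoušek, "Ray shooting and parametric search," *SIAM J. Comput.* 22, 1993.

[19] B. Chazelle, J. Friedman, "A deterministic view of random sampling and its use in geometry," *Combinatorica* 10, 1990.

[20] K. Clarkson, H. Edelsbrunner, L. Guibas, M. Sharir, E. Welzl, "Combinatorial complexity bounds for arrangements of curves and spheres," *Discrete Comput. Geom.* 5, 1990.

[21] R. Duan, S. Pettie, "Fast algorithms for (max, min)-matrix multiplication and bottleneck shortest paths," *SODA*, 2009.
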